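\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,setspace}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{res}{Result}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{ax}{Axiom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\emp}{\varnothing}
\newcommand{\sm}{\setminus}
\newcommand{\ve}{\varepsilon}
\newcommand{\noi}{\noindent}

\title{A topological characterization of lexicographic preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}\noi
We give continuity conditions under which a complete and transitive preference is lexicographic in criteria that are not specified in advance. A strict comparison is `fragile' if arbitrarily small changes reverse it. Iterating this notion defines the `degree of discontinuity' of a preference. On a second countable space, degree at most $k$ implies a representation by $k$ lexicographically ordered utility functions. Our main theorem determines when these functions can be chosen continuous. It applies to separable metric spaces in which every alternative is the center of a $k$-dimensional cell that contains no ties. There, a representation by $k$ continuous criteria exists if and only if the degree is at most $k$ and fragility is exceptional at each stage of the iteration. For preferences without ties on an open subset of $\R^n$, we obtain sharp lower bounds on the degree and on the dimensions of the sets of fragile comparisons. All the bounds are attained if and only if the preference is the lexicographic order in some continuous system of coordinates. No monotonicity, independence or noncompensation axiom is used.
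\end{abstract}

\noi{\bf Keywords:} lexicographic utility; mild continuity; degree of discontinuity; unhappy set; Borsuk's theorem

\newpage

\section{Introduction}

A household choosing among baskets of food may look first at their calories and, when calories are equal, at their protein. Its preference is lexicographic, although neither criterion is the quantity of a good. Hierarchies of wants of this kind were proposed by Georgescu-Roegen (1954), and lexicographically ordered utility vectors were studied by Hausner (1954) and Chipman (1960); see Fishburn (1974) for a survey. An observer who sees only the household's comparisons faces three questions. Is there such a hierarchy? How many criteria does it have? What are they?

The standard characterizations of lexicographic preferences do not address these questions, because they take the criteria to be the given attributes. Fishburn (1975), Mitra and Sen (2014) and Petri and Voorneveld (2016) rely on noncompensation, which says that a comparison depends only on which alternative is better in each attribute. Goswami, Mitra and Sen (2022), henceforth GMS, take a different route. They observe that the discontinuity of a lexicographic preference is limited: it never affects two alternatives that differ in every attribute. They call this property mild continuity, and obtain a characterization by combining it with monotonicity, a condition on `unhappy sets' and a form of independence. Their axioms still refer to the given attributes.

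This paper develops their observation into a characterization that makes no reference to attributes. We measure how discontinuous a preference is, and recover both the number of criteria and the criteria themselves from its discontinuities.

\subsection{Measuring discontinuity}

Call a strict comparison \emph{fragile} if there are comparisons with the opposite outcome arbitrarily close to it. Call it fragile of order two if there are \emph{fragile} comparisons with the opposite outcome arbitrarily close to it, and so on. The \emph{degree of discontinuity} is the first order at which no comparison remains. A continuous preference has degree at most one. For the usual lexicographic order on $\R^n$, a strict comparison is fragile of order $j$ exactly when the first $j$ attributes are equal, so the degree is $n$.

Let $D_j(x)$ consist of the alternatives that are indifferent to $x$ or whose comparison with $x$ is fragile of order $j$. These sets are defined for every preference. For the lexicographic order they are a hyperplane through $x$, a hyperplane within that hyperplane, and so on. In general they need not be level sets of any function.

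\subsection{The results}

All preferences in this paper are complete and transitive. On a second countable space, a preference of degree at most $k$ is represented by $k$ lexicographically ordered criteria, which need not be continuous (Theorem \ref{trep}). One consequence is that a preference on any subset of $\R^n$ has a representation by $n$ criteria if it is mildly continuous on every slice obtained by fixing some attributes (Corollary \ref{cmild}).

A low degree also forces indifference. If a preference on a subset of $\R^n$ with nonempty interior has degree at most $k\le n$, then some indifference set has dimension at least $n-k$ (Theorem \ref{tdim}). In particular, ranking all alternatives without ties requires degree at least $n$.

The main result (Theorem \ref{tmain}) concerns continuous criteria. Let the alternatives form a separable metric space, and suppose that each alternative is the center of a $k$-dimensional cell in which there are no ties. We show that the preference is represented by $k$ continuous criteria if and only if its degree is at most $k$ and, for $j<k$, each $D_j(x)$ has empty interior in $D_{j-1}(x)$. Each criterion is then unique up to an increasing transformation that may depend on the earlier criteria.

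For a preference without ties on an open subset of $\R^n$, this yields an extremal characterization (Theorem \ref{text}). The degree is always at least $n$, and for each $j<n$ some $D_j(x)$ has dimension at least $n-j$. These bounds all hold with equality if and only if a homeomorphism carries the preference to the lexicographic order on an open subset of $\R^n$. In this sense, the least discontinuous ways of breaking all ties are exactly the lexicographic ones.

\subsection{Related work}

The case of a single criterion is the subject of the theorems of Eilenberg (1941) and Debreu (1954, 1964). Order-theoretic conditions for lexicographic representations, without continuity, are studied by Knoblauch (2000) and Beardon et al.\ (2002). The closest work on continuity is Knoblauch (2003). She asks when a preference that has a lexicographic representation has a continuous one, and answers the question fully for one notion of continuity and in dimension two for another. Theorem \ref{tmain} does not assume a representation and allows any finite number of criteria, under the condition on cells stated above. To our knowledge, Theorems \ref{tmain} and \ref{text} are new for every number of criteria greater than one.

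Several tools are borrowed. The iteration that defines the degree is a version of the derivative behind Hausdorff's difference hierarchy (see Kechris and Louveau 1990). Descriptive complexity has been linked to lexicographic embeddings by Louveau (1989) for Borel linear orders and by Elekes and Vidny\'anszky (2017) for chains of Baire class one functions. Theorem \ref{trep} is an elementary result in that spirit, and its proof sums over a countable base as in Rader (1963). Mitrofanov (2022) relates the dimension of a compact metric space to a different invariant of its linear orders, the snake number. The proof of Theorem \ref{tdim} iterates the argument that GMS use for the boundary of an unhappy set. The proof of Theorem \ref{tmain} starts from a vector version of Shafer's (1974) skew-symmetric representation. It uses Borsuk's antipodal theorem to show that each stage of this representation is transitive, and then applies the utility theorem of Levin (1983).

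Section \ref{frame} sets out the framework. Section \ref{degree} derives the consequences of a finite degree, and Section \ref{main} contains the characterizations. Section \ref{disc} shows that none of the conditions can be dropped. Proofs not given in the text are in the Appendix.

\section{The analytical framework}\label{frame}

The set of alternatives $X$ is a nonempty topological space, and $\succsim$ is a complete and transitive relation on $X$ with strict part $\succ$ and indifference $\sim$. The preference has \emph{no ties} if $x\sim y$ implies $x=y$. We treat relations as subsets of $X\times X$. The converse of a relation $R$ is $R^{-1}$, and $\cl$ denotes closure. Following GMS, a set $A$ is \emph{unhappy} if $y\succ x$ whenever $x\in A$ and $y\notin A$.

The \emph{lexicographic sign} of a vector in $\R^k$ is the sign of its first nonzero coordinate, and is $0$ for the zero vector. The $j$th unit vector is $e_j$. Let $\sigma(x,y)$ equal $1$, $0$ or $-1$ according as $x\succ y$, $x\sim y$ or $y\succ x$.

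\begin{defn}
The preference is \emph{represented by $k$ criteria} $u=(u_1,\ldots,u_k):X\to\R^k$ if the lexicographic sign of $u(x)-u(y)$ is $\sigma(x,y)$ for all $x,y\in X$.
\end{defn}

\subsection{The degree of discontinuity}

\begin{defn}
Let $P_0=\{(x,y)\mid x\succ y\}$ and
$$P_{j+1}=P_j\cap\cl(P_j^{-1})\qquad(j\ge0).$$
The pairs in $P_j$ are \emph{fragile of order $j$}. The \emph{degree of discontinuity}, or \emph{degree}, of $\succsim$ is the least $k$ with $P_k=\emp$, and is infinite if there is no such $k$.
\end{defn}

We use the notation
$$D_j=P_j\cup P_j^{-1}\cup{\sim},\qquad D_j(x)=\{y\mid (x,y)\in D_j\},\qquad S_j=P_{j-1}\sm P_j.$$
Thus $D_0=X\times X$, and $D_{j-1}$ is the disjoint union of $S_j$, $S_j^{-1}$ and $D_j$. One may read $S_j$ as the comparisons settled at stage $j$, and $D_j$ as those left unsettled after $j$ stages.

\begin{lem}\label{lcrit}
{\it Suppose $\succsim$ is represented by $k$ continuous criteria $u$, and let $1\le j\le k$.}
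\begin{enumerate}[(i)]
\item {\it If $(x,y)\in D_j$, then $u_i(x)=u_i(y)$ for all $i\le j$. In particular, the degree is at most $k$.}
\item {\it If $u:X\to\R^k$ is an open map, then $(x,y)\in D_j$ if and only if $u_i(x)=u_i(y)$ for all $i\le j$, and each $D_j(x)$ has empty interior relative to $D_{j-1}(x)$.}
\end{enumerate}
\end{lem}
\noi{\bf Proof} See the Appendix. \qed

\subsection{Some useful concepts}

The same iteration applies to any function $s:T\to\{-1,0,1\}$ on a topological space $T$. Let $F_0(s)=\{t\mid s(t)\ne0\}$. Let $F_{j+1}(s)$ be the set of $t\in F_j(s)$ such that every neighborhood of $t$ contains some $t'\in F_j(s)$ with $s(t')=-s(t)$. Then $F_j(\sigma)=P_j\cup P_j^{-1}$. Since preimages of neighborhoods under a continuous map are neighborhoods, induction on $j$ gives
\begin{equation}\label{pull}
g\big(F_j(s\circ g)\big)\subseteq F_j(s)\quad\text{for every continuous }g:T'\to T.
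\end{equation}

\begin{defn}
Let $\sigma_x(y)=\sigma(y,x)$. The \emph{contour degree} of $\succsim$ is the least $k$ such that $F_k(\sigma_x)=\emp$ for all $x\in X$, and is infinite if there is no such $k$.
\end{defn}

The contour degree perturbs only one of the two alternatives. By (\ref{pull}), it does not exceed the degree.

We use the following classical results. Throughout, $\dim$ is topological dimension, with $\dim\emp=-1$, and $\mathbb S^m$ is the unit sphere of $\R^{m+1}$.

\begin{res}\label{rbor}
(Borsuk, Brouwer; see Hatcher 2002, Section 2.B.) (i) {\it A continuous odd map $\mathbb S^{k-1}\to\R^k\sm\{0\}$ is not homotopic to a constant in $\R^k\sm\{0\}$.} (ii) {\it A continuous injection from an open subset of $\R^k$ into $\R^k$ is an open map.}
\end{res}

\begin{res}\label{rdim}
(Hurewicz and Wallman 1941, Chapter VI.) {\it Let $K$ be a compact metric space.} (i) {\it If $\dim K=d$ with $1\le d<\infty$, then $K$ contains a compact set of dimension $d$ that cannot be disconnected by removing a subset of dimension at most $d-2$.} (ii) {\it If $\dim K\le m$, then every continuous map from a closed subset of $K$ into $\mathbb S^m$ has a continuous extension $K\to\mathbb S^m$.}
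\end{res}

\begin{res}\label{rlev}
(Levin 1983; see also Minguzzi 2011, Corollary 1.4.) {\it Let $Q$ be a second countable, locally compact Hausdorff space with a partial order that is closed in $Q\times Q$. Then there is a continuous, strictly increasing function $Q\to\R$.}
\end{res}

\section{Preferences of finite degree}\label{degree}

\subsection{The number of criteria}

\begin{thm}\label{trep}
{\it Let $\succsim$ be a complete and transitive preference on a second countable space $X$. If its contour degree is at most $k$, and in particular if its degree is at most $k$, then it is represented by $k$ criteria.}
\end{thm}
\noi{\bf Proof} See the Appendix. \qed

\medskip
For $k=1$, this contains the existence part of Debreu's theorem. There is also a converse. If $k$ criteria $u$ represent a preference on a set $X$, then the topology induced by $u$ is second countable, and in it the degree is at most $k$ by Lemma \ref{lcrit}. Hence \emph{a preference is represented by $k$ criteria if and only if it has degree at most $k$ in some second countable topology}.

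Now let $X\subseteq\R^n$. A \emph{slice} of $X$ is the set of its points that have prescribed levels of the attributes in some set $E\subsetneq\{1,\ldots,n\}$, where $E$ may be empty. The preference is \emph{mildly continuous} on the slice if, whenever two of its points satisfy $x\succ y$ and differ in every attribute outside $E$, we have $x'\succ y'$ for all $x',y'$ in the slice that are sufficiently close to $x,y$. GMS impose this condition on the slices that have two free attributes and all others equal to zero. Here we impose it on all slices.

\begin{cor}\label{cmild}
{\it Let $X$ be any nonempty subset of $\R^n$. A complete and transitive preference that is mildly continuous on every slice of $X$ is represented by $n$ criteria. In general, $n$ cannot be replaced by $n-1$.}
\end{cor}
\noi{\bf Proof} See the Appendix. \qed

\subsection{The size of indifference sets}

\begin{thm}\label{tdim}
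{\it Let $\succsim$ be a complete and transitive preference on a set $X\subseteq\R^n$ with nonempty interior. For each $j=0,\ldots,n$ there is a compact set $K\subseteq X$ with $\dim K\ge n-j$ and $K\times K\subseteq D_j$. In particular, if the degree is at most $k\le n$, then some indifference set contains a compact set of dimension at least $n-k$.}
\end{thm}
\noi{\bf Proof} See the Appendix. \qed

\medskip
The bound is attained by the preference on $\R^n$ whose criteria are the first $k$ attributes. Thus each dimension removed from the indifference sets costs one degree of discontinuity.

\section{Lexicographic preferences with continuous criteria}\label{main}

\subsection{The axioms}

Fix $k\ge1$ and let $X$ be a separable metric space. Write $B_r$ for the closed ball of radius $r$ about $0$ in $\R^k$, and let $B=B_1$.

\begin{defn}
A \emph{tie-free cell centered at $x$} is a continuous map $\gamma:B\to X$ with $\gamma(0)=x$ such that $\gamma(a)\sim\gamma(b)$ only if $a=b$. The preference is \emph{$k$-discriminating} if every alternative is the center of a tie-free cell.
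\end{defn}

For example, suppose $X$ is open in $\R^n$ and there are $k$ attributes such that a change in these attributes alone never leaves the individual indifferent. Then the preference is $k$-discriminating. The condition says nothing about how the points of a cell are ranked. It allows large indifference sets, and it allows $X$ to be infinite dimensional.

\begin{ax}\label{adeg}
The degree of $\succsim$ is at most $k$.
\end{ax}

\begin{ax}\label{athin}
For every $x\in X$ and $1\le j<k$, the set $D_j(x)$ has empty interior relative to $D_{j-1}(x)$.
\end{ax}

For $j=1$, Axiom \ref{athin} says that the alternatives whose comparison with $x$ is strict and not fragile are dense. For a mildly continuous preference without ties, every alternative that differs from $x$ in all attributes is of this kind. The axiom retains the density and drops the reference to attributes.

\subsection{A skew-symmetric representation}

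\begin{lem}\label{lindex}
{\it Let $T$ be a metric space and $s:T\to\{-1,0,1\}$. Suppose $s^{-1}(0)$ is closed and nonempty, and $F_k(s)=\emp$. Then there is a continuous map $\psi:T\to\R^k$ that vanishes on $s^{-1}(0)$ and satisfies, for $1\le j\le k$ and $t\in F_{j-1}(s)\sm F_j(s)$,}
$$\psi_1(t)=\cdots=\psi_{j-1}(t)=0,\qquad \operatorname{sign}\psi_j(t)=s(t).$$
{\it In particular, $\psi(t)$ has lexicographic sign $s(t)$. If $T=Y\times Y$ for a metric space $Y$ and $s(b,a)=-s(a,b)$, then $\psi$ can be chosen so that $\psi(b,a)=-\psi(a,b)$.}
\end{lem}
\noi{\bf Proof} See the Appendix. \qed

\medskip
Applied to $\sigma$, this lemma gives $k$ continuous functions of \emph{pairs} of alternatives. The difficulty is to replace them by differences $u_j(x)-u_j(y)$. Transitivity of $\succsim$ does not by itself make the separate stages transitive, as Example \ref{ethr} shows. The next lemma supplies the intermediate alternatives that the argument needs.

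\begin{lem}\label{lbor}
{\it Suppose Axiom \ref{adeg} holds, $\gamma$ is a tie-free cell centered at $x$, and $0<r\le1$. Let $f:B\to\R^k$ be continuous, with $f(a)$ of lexicographic sign $\sigma(\gamma(a),x)$ for every $a\in B$. Then:}
\begin{enumerate}[(i)]
\item {\it every continuous $g:B_r\to\R^k$ with $|g-f|<|f|$ on $\partial B_r$ has a zero;}
\item {\it $f(B_r)$ is a neighborhood of $0$ in $\R^k$.}
\end{enumerate}
\end{lem}
\noi{\bf Proof} Let $s(a,b)=\sigma(\gamma(a),\gamma(b))$ on $B\times B$. Its zero set is the diagonal, and $F_k(s)=\emp$ by (\ref{pull}). Let $\psi$ be the skew-symmetric map given by Lemma \ref{lindex}. It vanishes only on the diagonal. For $a\in\partial B_r$ and $0\le t\le1$, consider in turn the homotopies
$$(1-t)g(a)+tf(a),\qquad (1-t)f(a)+t\psi(a,0),\qquad \psi(a,-ta).$$
The first has no zero because $|g-f|<|f|$. The second has none because $f(a)$ and $\psi(a,0)$ have the same nonzero lexicographic sign, which convex combinations preserve. The third has none because $a\ne-ta$. So the restriction of $g$ to $\partial B_r$ is homotopic in $\R^k\sm\{0\}$ to the odd map $a\mapsto\psi(a,-a)$. If $g$ had no zero in $B_r$, this restriction would also be homotopic to a constant, contrary to Result \ref{rbor}(i). This proves (i). For (ii), take $g=f-c$, where $|c|$ is less than the positive minimum of $|f|$ on $\partial B_r$. \qed

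\begin{lem}\label{lclosed}
{\it If $\succsim$ is $k$-discriminating and satisfies Axiom \ref{adeg}, then $P_{k-1}\neq\emp$ and the relation $\sim$ is closed in $X\times X$.}
\end{lem}
\noi{\bf Proof} See the Appendix. \qed

\subsection{The main result}

\begin{thm}\label{tmain}
{\it Let $\succsim$ be a complete, transitive and $k$-discriminating preference on a separable metric space $X$. Then} (L1) {\it and} (L2) {\it are equivalent.}
\begin{enumerate}
\item[(L1)] {\it Axioms \ref{adeg} and \ref{athin} hold.}
\item[(L2)] {\it The preference is represented by $k$ continuous criteria.}
\end{enumerate}
{\it When they hold, the degree is exactly $k$, and every representation $u$ as in} (L2) {\it is an open map into $\R^k$. Any other such representation has the form $u_j'=g_j(u_1,\ldots,u_j)$, where $g_j$ is continuous and strictly increasing in its last argument.}
\end{thm}

\noi{\bf Proof} (L2)$\Rightarrow$(L1): Let $V$ be an open set containing $x$. Take a tie-free cell $\gamma$ centered at $x$ and $r>0$ with $\gamma(B_r)\subseteq V$. The map $u\circ\gamma$ is continuous and injective, so by Result \ref{rbor}(ii), $u(V)$ contains a neighborhood of $u(x)$. Thus $u$ is open, and Lemma \ref{lcrit} gives both axioms.

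\medskip
(L1)$\Rightarrow$(L2): By Lemma \ref{lclosed}, we may apply Lemma \ref{lindex} to $\sigma$. This gives a continuous map $\Phi:X\times X\to\R^k$ with lexicographic sign $\sigma$ such that $\Phi(y,x)=-\Phi(x,y)$ and
$$D_j=\{\Phi_1=\cdots=\Phi_j=0\},\qquad S_j=D_{j-1}\cap\{\Phi_j>0\}.$$
Define
$$R_j=S_j\cup D_j=D_{j-1}\cap\{\Phi_j\ge0\}.$$
The relations $D_j$ and $R_j$ are closed and reflexive. Moreover $D_j=R_j\cap R_j^{-1}$ and $S_j=R_j\sm R_j^{-1}$. We prove the following by induction on $j=0,\ldots,k$.
\begin{enumerate}
\item[(a$_j$)] The relations $R_1,\ldots,R_j$ are transitive, and $D_j$ is an equivalence relation.
\item[(b$_j$)] Let $(x,y)\in D_j$, let $\gamma$ be a tie-free cell centered at $y$, and let $0<r\le1$. Then $D_j(x')$ meets $\gamma(B_r)$ for every $x'$ in some neighborhood of $x$.
\end{enumerate}
Both statements are trivial for $j=0$. Let $j\ge1$ and assume them for $j-1$.

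\medskip
\noi{\it Step 1: $S_j$ is transitive.} Suppose $x\,S_j\,y$ and $y\,S_j\,z$. Choose open neighborhoods $U,V,W$ of $x,y,z$ such that $\Phi_j>0$ on $U\times V$ and on $V\times W$. Apply (b$_{j-1}$) with $r$ so small that $\gamma(B_r)\subseteq V$. After shrinking $U$, every $x'\in U$ satisfies $(x',y')\in D_{j-1}$ for some $y'\in V$.

Take any $(x',z')\in(U\times W)\cap D_{j-1}$, and choose such a $y'$. By (a$_{j-1}$), also $(y',z')\in D_{j-1}$. Hence $x'\,S_j\,y'$ and $y'\,S_j\,z'$, so $x'\succ z'$ by transitivity of the preference. This shows that $U\times W$ does not meet $P_{j-1}^{-1}$. Since $(x,z)\in D_{j-1}$, it also shows that $(x,z)\in P_{j-1}$. Therefore $(x,z)\in P_{j-1}\sm P_j=S_j$.

\medskip
\noi{\it Step 2: $R_j$ is transitive.} Suppose $y\,R_j\,z$ and $z\,R_j\,x$, but not $y\,R_j\,x$. The three points lie in one equivalence class $L$ of $D_{j-1}$, so $x\,S_j\,y$. The set
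$$W=\{w\in L\mid x\,S_j\,w\text{ and }w\,S_j\,y\}$$
is open relative to $L$. To see that it is nonempty, take a tie-free cell $\gamma$ centered at $x$ and apply Lemma \ref{lbor}(ii) to $f(a)=\Phi(\gamma(a),x)$. There are points $w$ arbitrarily close to $x$ with $\Phi(w,x)=-\ve e_j$ for some $\ve>0$. They lie in $L$ and satisfy $x\,S_j\,w$. Those close enough to $x$ also satisfy $\Phi_j(w,y)>0$.

Let $w\in W$. If $w\,S_j\,z$, then Step 1 gives $x\,S_j\,z$, contrary to $z\,R_j\,x$. If $z\,S_j\,w$, then Step 1 gives $z\,S_j\,y$, contrary to $y\,R_j\,z$. So $(z,w)\in D_j$. We have shown that
\begin{equation}\label{fat}
D_j(z)\text{ contains a nonempty relatively open subset $W$ of }L=D_{j-1}(z).
\end{equation}
For $j<k$, this contradicts Axiom \ref{athin}. For $j=k$, all points of $W$ are indifferent to $z$, since $D_k$ is the indifference relation. But Lemma \ref{lbor}(ii), applied at a point $w\in W$, gives points $w'$ arbitrarily close to $w$ with $\Phi(w',w)=\ve e_k$ for some $\ve>0$. Such points lie in $L$, so one of them lies in $W$, and $w'\succ w$. This is again a contradiction. Hence $R_j$ is transitive, $D_j=R_j\cap R_j^{-1}$ is an equivalence relation, and (a$_j$) holds.

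\medskip
\noi{\it Step 3: {\rm(b$_j$)} holds.} Let $x,y,\gamma,r$ be as in (b$_j$). For $x'\in X$ and $a\in B$, put
$$f^{x'}(a)=\big(\Phi_1(\gamma(a),x'),\ldots,\Phi_j(\gamma(a),x'),\ \Phi_{j+1}(\gamma(a),y),\ldots,\Phi_k(\gamma(a),y)\big).$$
For each $i\le j$ we have $x\,R_i\,y$ and $y\,R_i\,x$, and $R_i$ is transitive. Hence, for any $w\in X$, the pairs $(w,x)$ and $(w,y)$ belong to the same member of the partition
$$S_1,\ S_1^{-1},\ \ldots,\ S_j,\ S_j^{-1},\ D_j$$
of $X\times X$. It follows that $f^x(a)$ has the same lexicographic sign as $\Phi(\gamma(a),y)$, namely $\sigma(\gamma(a),y)$. So Lemma \ref{lbor} applies to $f^x$. Since $B$ is compact, $f^{x'}$ converges uniformly to $f^x$ as $x'\to x$. By Lemma \ref{lbor}(i), $f^{x'}$ has a zero $a\in B_r$ for every $x'$ near $x$. Then $\gamma(a)\in D_j(x')$. This completes the induction.

\medskip
\noi{\it Step 4: construction of the criteria.} Fix $1\le j\le k$, and let $q:X\to Q=X/D_j$ be the quotient map. By (b$_j$), the union of the classes that meet a given open set is open. So $q$ is an open map, and $Q$ is second countable.

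The map $q\times q$ is also open and onto. The complements of $D_j$ and $R_j$ are open, and by (a$_j$) they are unions of fibers of $q\times q$. Therefore the images of $D_j$ and $R_j$ are closed in $Q\times Q$. In other words, $Q$ is Hausdorff and $R_j$ induces a closed partial order on it. Finally, (b$_j$) with $x=y$ shows that the compact set $q(\gamma(B))$ is a neighborhood of $q(y)$. So $Q$ is locally compact.

Let $v:Q\to\R$ be given by Result \ref{rlev}, and put $u_j=v\circ q$. Then $u_j$ is continuous, $u_j(x)=u_j(y)$ for $(x,y)\in D_j$, and $u_j(x)>u_j(y)$ for $(x,y)\in S_j$.

If $x\sim y$, then $(x,y)$ lies in every $D_j$, so $u(x)=u(y)$. If $x\succ y$, then by Axiom \ref{adeg} we have $(x,y)\in S_j$ for some $j\le k$, and $(x,y)\in D_i$ for all $i<j$. So $u(x)-u(y)$ has lexicographic sign $1$. This proves (L2).

\medskip
It remains to prove the last assertions. The degree is exactly $k$ by Lemma \ref{lclosed}, and openness was shown at the start. If $u$ and $u'$ are two representations as in (L2), then by Lemma \ref{lcrit}(ii) the maps $(u_1,\ldots,u_j)$ and $(u'_1,\ldots,u'_j)$ have the same level sets. So $u_j'=g_j(u_1,\ldots,u_j)$ for a function $g_j$ on the range of $(u_1,\ldots,u_j)$. This function is continuous because $(u_1,\ldots,u_j)$ is an open map. It is strictly increasing in its last argument because $u$ and $u'$ represent the same preference. \qed

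\subsection{The least discontinuous preferences without ties}

\begin{thm}\label{text}
{\it Let $\succsim$ be a complete and transitive preference without ties on a nonempty open set $X\subseteq\R^n$. Then}
\begin{equation}\label{bounds}
\operatorname{degree}(\succsim)\ge n,\qquad \max_{x\in X}\dim D_j(x)\ge n-j\quad(1\le j<n).
\end{equation}
{\it Moreover,} (M1) {\it and} (M2) {\it are equivalent.}
\begin{enumerate}
\item[(M1)] {\it All the inequalities in} (\ref{bounds}) {\it are equalities.}
\item[(M2)] {\it There is a homeomorphism $u$ from $X$ onto an open subset of $\R^n$ such that $x\succ y$ if and only if $u(x)$ exceeds $u(y)$ in the lexicographic order.}
\end{enumerate}
\end{thm}

\noi{\bf Proof} The inequalities follow from Theorem \ref{tdim}, since indifference sets are single points. Under (M2), Lemma \ref{lcrit} shows that the degree is at most $n$ and that each $D_j(x)$ is homeomorphic to a nonempty open subset of $\R^{n-j}$. So (M1) holds.

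Assume (M1). Closed balls in $X$ are tie-free cells, so the preference is $n$-discriminating, and Axiom \ref{adeg} holds with $k=n$. In the proof of (L1)$\Rightarrow$(L2), Axiom \ref{athin} was used only to exclude (\ref{fat}) for $j<n$, where $L$ was already known to be an equivalence class of $D_{j-1}$. We show that (M1) excludes (\ref{fat}) as well.

Suppose (\ref{fat}) holds. Choose $w\in W$ and a closed ball $C\subseteq X$ centered at $w$, so small that $K=L\cap C$ lies in $W$. Let $f=\Phi(\cdot,w)$ on $C$. Since $L=D_{j-1}(w)$,
$$K=\{c\in C\mid f_1(c)=\cdots=f_{j-1}(c)=0\}.$$
This set is compact, and $\dim K\le\dim D_j(z)\le n-j$.

As $f$ vanishes only at $w$, the map $h=(f_j,\ldots,f_n)$ sends $K\cap\partial C$ into $\R^{n-j+1}\sm\{0\}$, which is homeomorphic to $\mathbb S^{n-j}\times\R$. By Result \ref{rdim}(ii) and Tietze's theorem, this restriction of $h$ extends to a continuous map on $K$ that has no zero. Combine the extension with $h$ on $\partial C$, and use Tietze's theorem again to extend the resulting map on $K\cup\partial C$ to a continuous $\tilde h:C\to\R^{n-j+1}$. Then $g=(f_1,\ldots,f_{j-1},\tilde h)$ equals $f$ on $\partial C$ and has no zero in $C$. This contradicts Lemma \ref{lbor}(i).

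The proof of Theorem \ref{tmain} therefore gives a representation by $n$ continuous criteria $u$. Since there are no ties, $u$ is injective. By Result \ref{rbor}(ii), it is a homeomorphism onto an open set. \qed

\section{Discussion on the axioms}\label{disc}

\subsection{Mild continuity}

Condition (M1) can be read as a form of mild continuity that does not depend on coordinates. Consider a preference without ties on a nonempty open subset of $\R^n$. Suppose each comparison $x\succ y$ survives all sufficiently small changes of $x$ and $y$ that keep their equal attributes equal to each other. The argument for Corollary \ref{cmild}, applied to pairs, shows that a pair in $P_j$ agrees in at least $j$ attributes. Hence $P_n=\emp$, and $D_j(x)$ lies in a finite union of affine subspaces of dimension $n-j$. So (M1) holds. Theorem \ref{text} shows that these two consequences, the bound on the degree and the bounds on dimension, are enough to produce a lexicographic structure.

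\subsection{Robustness of the axioms}

The following examples, with $k=2$, show that none of the three conditions used to obtain (L2) can be dropped. In each of them the preference is strictly increasing in both attributes and has no representation by two continuous criteria.

\begin{center}
{\bf Table 1 Conditions satisfied by the examples}\\[4pt]
\begin{tabular}{|l|c|c|c|}
\hline
 & Example \ref{ethr} & Example \ref{emax} & Example \ref{eaxis}\\ \hline
$2$-discriminating & $\checkmark$ & $\checkmark$ & \\ \hline
Axiom \ref{adeg} & $\checkmark$ & & $\checkmark$\\ \hline
Axiom \ref{athin} & & $\checkmark$ & $\checkmark$\\ \hline
\end{tabular}
\end{center}

\begin{ex}\label{ethr}{\bf (A subsistence threshold)}
On $X=(0,\infty)^2$, let $v(x)=x_1$ if $x_1<1$, and $v(x)=x_1+x_2$ if $x_1\ge1$. The preference with criteria $(v(x),x_2)$ has no ties.

We claim that $(x,y)\in P_1$ implies $x_2>y_2$. This is clear if $v(x)=v(y)$, so let $v(x)>v(y)$. The function $v$ is upper semicontinuous, and it is continuous off the line $x_1=1$. So fragility requires $x_1=1$. The lower limit of $v$ at such a point is $1$, so fragility also requires $y_1\ge1$. Then $1+x_2>y_1+y_2$ gives $x_2>y_2$. By the claim, $P_1$ does not meet $\cl(P_1^{-1})$, so Axiom \ref{adeg} holds.

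For $x=(1,2)$, however, $D_1(x)$ contains the open set of all $y\in X$ with $y_1>1$ and $y_1+y_2<3$. Indeed $x\succ y$, and any reduction of $x_1$ reverses the comparison. So Axiom \ref{athin} fails. In particular, minimal degree alone does not imply (M2).
\end{ex}

\begin{ex}\label{emax}{\bf (Lexi-max with ties broken)}
On $X=(0,\infty)^2$, take the three criteria $(\max\{x_1,x_2\},\min\{x_1,x_2\},x_1)$. There are no ties. By Lemma \ref{lcrit}(i), $D_1(x)$ lies in a level set of the maximum, so Axiom \ref{athin} holds for $k=2$.

Let $x=(4,2)$, $y=(2,4)$ and $y^\ve=(2+\ve,4)$ with $0<\ve<1$. Then $y^\ve\succ x\succ y$. We have $(y^\ve,x)\in P_1$, because lowering the second attribute of $y^\ve$ reverses that comparison. Letting $\ve\to0$ gives $(x,y)\in P_2$. So Axiom \ref{adeg} fails.
\end{ex}

\begin{ex}\label{eaxis}{\bf (Ties broken on an axis only)}
On $X=\R^2_+$, rank alternatives by $v(x)=x_1(1+x_2)$. Break ties by $x_2$ on the axis $x_1=0$, and leave all other ties unbroken. Every pair in $P_1$ lies on the axis and has $x_2>y_2$, so $P_2=\emp$. Each $D_1(x)$ lies in a level set of $v$, which has empty interior. Thus both axioms hold.

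We have $(\ve,0)\sim(\ve/2,1)$ for all $\ve>0$, while $(0,1)\succ(0,0)$. So indifference is not closed, and no number of continuous criteria represents the preference. This preference is mildly continuous on every slice. Hence the criteria in Theorem \ref{trep} and Corollary \ref{cmild} cannot always be chosen continuous.
\end{ex}

\begin{rem}
Theorem \ref{text} is a statement about open sets. For a preference on $\R^n_+$, it applies to the restriction to strictly positive alternatives, and it makes no claim about the boundary.
\end{rem}

\section*{Appendix}

\noi{\bf Proof of Lemma \ref{lcrit}} (i) Indifferent alternatives have equal criteria, so by symmetry it is enough to consider pairs in $P_j$. We use induction, the case $j=0$ being vacuous. Suppose all pairs in $P_{j-1}$ agree in the first $j-1$ criteria. Then $u_j(x)\ge u_j(y)$ on $P_{j-1}$, and by continuity $u_j(x)\le u_j(y)$ on $\cl(P_{j-1}^{-1})$. So $u_j(x)=u_j(y)$ on $P_j$. For $j=k$, this gives $P_k=\emp$.

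(ii) Assume the description of $D_{j-1}$, which is trivial for $j=1$. Let $x,y$ agree in the first $j$ criteria. As $u$ is open, every neighborhood of $y$ contains a point $y'$ with $u(y')=u(y)+\ve e_j$ for some $\ve>0$. Then $y'\succ x$ and $y'\in D_{j-1}(x)$, so $(x,y')\in P_{j-1}^{-1}$. If $x\succ y$, then $(x,y)\in P_{j-1}$, and it follows that $(x,y)\in P_j$. The case $y\succ x$ is symmetric and the case $x\sim y$ is immediate. Together with (i), this gives the description of $D_j$. The points $y'$ lie in $D_{j-1}(x)\sm D_j(x)$, so no point $y$ of $D_j(x)$ is interior relative to $D_{j-1}(x)$. \qed

\medskip
\noi{\bf Proof of Theorem \ref{trep}} We use induction on $k$. If $k=0$, all alternatives are indifferent and no criterion is needed. Let $k\ge1$. For each member $O$ of a countable base, define the unhappy sets
\begin{align*}
A_1(O)&=\{z\mid b\succsim z\text{ for all }b\in O\}, & A_2(O)&=\{z\mid b\succ z\text{ for all }b\in O\},\\
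A_3(O)&=\{z\mid b\succsim z\text{ for some }b\in O\}, & A_4(O)&=\{z\mid b\succ z\text{ for some }b\in O\}.
\end{align*}
List all these sets as $A^1,A^2,\ldots$, and let $u_1(z)$ be the sum of $2^{-m}$ over the $m$ with $z\notin A^m$. If $x\succsim y$, every listed set that contains $x$ contains $y$. So $u_1(x)\ge u_1(y)$, with equality only if $x$ and $y$ belong to exactly the same listed sets.

Suppose $u_1(x)=u_1(y)$ and $x\not\sim y$. We claim that $y\in F_1(\sigma_x)$. If not, some basic set $O$ containing $y$ has no point at which $\sigma_x$ equals $-\sigma_x(y)$. There are two cases.

If $y\succ x$, then $x\in A_1(O)$, and so $y\in A_1(O)$. Since $y\succ x$, this gives $x\in A_2(O)$, and so $y\in A_2(O)$. That is impossible, as $y\in O$.

If $x\succ y$, then $x\notin A_4(O)$, and so $y\notin A_4(O)$. Since $x\succ y$, this gives $x\notin A_3(O)$, and so $y\notin A_3(O)$. That is also impossible, as $y\in O$.

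Let $L$ be a level set of $u_1$ and let $x\in L$. The claim says that $F_0(\sigma_x|_L)\subseteq F_1(\sigma_x)$. By induction on $j$, the definition of $F_j$ then gives $F_j(\sigma_x|_L)\subseteq F_{j+1}(\sigma_x)$. So the restriction of $\succsim$ to the second countable space $L$ has contour degree at most $k-1$. By the induction hypothesis it is represented by $k-1$ criteria. Use these to define $u_2,\ldots,u_k$ on $L$, separately for each $L$. Then $(u_1,\ldots,u_k)$ represents $\succsim$. \qed

\medskip
\noi{\bf Proof of Corollary \ref{cmild}} Fix $x\in X$ and let $E(y)=\{i\mid y_i=x_i\}$. We show by induction that $|E(y)|\ge j$ for all $y\in F_j(\sigma_x)$. The case $j=0$ is trivial. Let $y\in F_{j+1}(\sigma_x)$. There are points $y'\in F_j(\sigma_x)$ arbitrarily close to $y$ with $\sigma_x(y')=-\sigma_x(y)$. For $y'$ close enough to $y$, we have $E(y')\subseteq E(y)$. If equality held for points $y'$ arbitrarily close to $y$, mild continuity would fail on the slice through $x$ in which the attributes in $E(y)$ are fixed. So $|E(y)|>|E(y')|\ge j$ for some such $y'$.

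A point of $F_n(\sigma_x)$ would therefore equal $x$, which is impossible since $\sigma_x(x)=0$. So the contour degree is at most $n$, and Theorem \ref{trep} applies.

For the last claim, the lexicographic order on $\R^n_+$ is mildly continuous on every slice. That it needs $n$ criteria is well known, and follows by repeating Debreu's (1954) argument. Suppose $n-1$ criteria represent it, where $n\ge2$. The first criterion must be constant on some set $\{x\mid x_1=t\}$, since otherwise $\R$ would contain uncountably many disjoint nonempty open intervals. So $n-2$ criteria represent the lexicographic order on $\R^{n-1}_+$. Continuing, the order of $\R_+$ would be represented by no criteria, which is absurd. \qed

\medskip
\noi{\bf Proof of Theorem \ref{tdim}} For $j=0$, take a closed ball in $X$. Suppose $j<n$ and $K$ is compact, with $d=\dim K\ge n-j$ and $K\times K\subseteq D_j$. Let $Z\subseteq K$ be given by Result \ref{rdim}(i). It is enough to find a compact $K'\subseteq Z$ with $\dim K'\ge d-1$ and $K'\times K'\subseteq D_{j+1}$. Below, open sets, interiors, closures and boundaries of subsets of $Z$ are taken relative to $Z$. We first note that
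\begin{equation}\label{sphere}
\text{every nonempty open subset of $Z$ contains a compact set of dimension at least $d-1$.}
\end{equation}
Indeed, $Z$ has more than one point, so the points at a fixed small distance from a given point form a compact set whose removal disconnects $Z$.

If $Z\times Z\subseteq D_{j+1}$, take $K'=Z$. Otherwise there are $x,y\in Z$ with $(x,y)\in P_j\sm P_{j+1}$. Choose open neighborhoods $U,V$ of $x,y$ such that $U\times V$ does not meet $P_j^{-1}$. Since $Z\times Z\subseteq D_j$, we have $x'\succsim y'$ for all $x'\in U$ and $y'\in V$. Let
$$A=\{z\in Z\mid y'\succsim z\text{ for some }y'\in V\}.$$
This is an unhappy set for the preference on $Z$, and its interior contains $V$.

We claim that $\partial A\times\partial A\subseteq D_{j+1}$. Let $z,z'\in\partial A$ with $z\succ z'$, so that $(z,z')\in P_j$. There are points $a\in A$ arbitrarily close to $z$ and points $a'\in Z\sm A$ arbitrarily close to $z'$. They satisfy $a'\succ a$, so $(a,a')\in P_j^{-1}$. Hence $(z,z')\in P_{j+1}$, which proves the claim.

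There are now three cases. If $U\not\subseteq\cl A$, then removing $\partial A$ disconnects $Z$, so $\dim\partial A\ge d-1$, and we take $K'=\partial A$. If $U\subseteq\partial A$, the same choice works by (\ref{sphere}). In the remaining case, $U$ meets the interior of $A$ in a nonempty open set $W$. For any $w,w'\in W$ there is $y'\in V$ with $w'\succsim y'\succsim w$. By symmetry, all points of $W$ are indifferent to one another, and (\ref{sphere}) gives a suitable $K'\subseteq W$.

Finally, if the degree is at most $k$, then $D_k$ is the indifference relation. This gives the last assertion. \qed

\medskip
\noi{\bf Proof of Lemma \ref{lindex}} Let $C=s^{-1}(0)$ and $C_j=C\cup F_j(s)$, so that $C_0=T$ and $C_k=C$. For $1\le j\le k$, define the nonempty closed sets
$$G_j^{\pm}=C\cup\cl\{t\in F_{j-1}(s)\mid s(t)=\pm1\}.$$
If $C_{j-1}$ is closed, then $G_j^+\cup G_j^-=C_{j-1}$, and the definition of $F_j(s)$ gives $G_j^+\cap G_j^-=C_j$. So $C_j$ is closed, and by induction these identities hold for all $j$. Put
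$$\psi_j(t)=\operatorname{dist}(t,G_j^-)-\operatorname{dist}(t,G_j^+).$$
This function is continuous and vanishes on $C_j$. A point $t\in F_{j-1}(s)\sm F_j(s)$ lies in $C_i$ for every $i<j$. It also lies in exactly one of $G_j^+$ and $G_j^-$, namely the one indicated by $s(t)$. This gives the stated signs.

In the last case of the lemma, give $Y\times Y$ the maximum metric. Exchanging the two coordinates is then an isometry that exchanges $G_j^+$ and $G_j^-$, so $\psi$ is skew-symmetric. \qed

\medskip
\noi{\bf Proof of Lemma \ref{lclosed}} Let $x\sim y$, let $\gamma$ be a tie-free cell centered at $x$, and put
$$s(a)=\sigma(\gamma(a),x)=\sigma(\gamma(a),y)\qquad(a\in B).$$
The zero set of $s$ is $\{0\}$, and $F_k(s)=\emp$ by (\ref{pull}). Let $\psi$ be given by Lemma \ref{lindex}. By Lemma \ref{lbor}(ii), there are points $a$ arbitrarily close to $0$ with $\psi(a)=\ve e_k$ for some $\ve>0$. By Lemma \ref{lindex}, such a point satisfies $a\in F_{k-1}(s)$ and $s(a)=1$. Applying (\ref{pull}) to the map $a\mapsto(\gamma(a),y)$ gives $(\gamma(a),y)\in P_{k-1}$. Hence $P_{k-1}\neq\emp$ and $(x,y)\in\cl(P_{k-1})$.

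As indifference is symmetric, it follows that $\cl(\sim)\subseteq\cl(P_{k-1}^{-1})$. Suppose $(x,y)\in\cl(\sim)$ and $x\succ y$. Since the sets $P_j$ decrease, $(x,y)\in\cl(P_j^{-1})$ for every $j\le k-1$. So $(x,y)$ belongs successively to $P_1,\ldots,P_k$, contrary to Axiom \ref{adeg}. The case $y\succ x$ is symmetric. Therefore $\sim$ is closed. \qed

\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Beardon AF, Candeal JC, Herden G, Indur\'ain E, Mehta GB (2002) Lexicographic decomposition of chains and the concept of a planar chain. {\it Journal of Mathematical Economics} 37:95--104.

Chipman JS (1960) The foundations of utility. {\it Econometrica} 28:193--224.

Debreu G (1954) Representation of a preference ordering by a numerical function. In Thrall R, Coombs C, Davis R, eds., {\it Decision Processes} (Wiley, New York), 159--165.

Debreu G (1964) Continuity properties of Paretian utility. {\it International Economic Review} 5:285--293.

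Eilenberg S (1941) Ordered topological spaces. {\it American Journal of Mathematics} 63:39--45.

Elekes M, Vidny\'anszky Z (2017) Characterization of order types of pointwise linearly ordered families of Baire class 1 functions. {\it Advances in Mathematics} 307:559--597.

Fishburn PC (1974) Lexicographic orders, utilities and decision rules: A survey. {\it Management Science} 20:1442--1471.

Fishburn PC (1975) Axioms for lexicographic preferences. {\it Review of Economic Studies} 42:415--419.

Georgescu-Roegen N (1954) Choice, expectations and measurability. {\it Quarterly Journal of Economics} 68:503--534.

Goswami MP, Mitra M, Sen D (2022) A characterization of lexicographic preferences. {\it Decision Analysis}, doi:10.1287/deca.2021.0439. Preprint (2021), arXiv:2108.03280.

Hatcher A (2002) {\it Algebraic Topology} (Cambridge University Press).

Hausner M (1954) Multidimensional utilities. In Thrall R, Coombs C, Davis R, eds., {\it Decision Processes} (Wiley, New York), 167--180.

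Hurewicz W, Wallman H (1941) {\it Dimension Theory} (Princeton University Press).

Kechris AS, Louveau A (1990) A classification of Baire class 1 functions. {\it Transactions of the American Mathematical Society} 318:209--236.

Knoblauch V (2000) Lexicographic orders and preference representation. {\it Journal of Mathematical Economics} 34:255--267.

Knoblauch V (2003) Continuous lexicographic preferences. Working Paper 2003-31, Department of Economics, University of Connecticut.

Levin VL (1983) A continuous utility theorem for closed preorders on a $\sigma$-compact metrizable space. {\it Soviet Mathematics Doklady} 28:715--718.

Louveau A (1989) Two results on Borel orders. {\it Journal of Symbolic Logic} 54:865--874.

Minguzzi E (2011) Topological conditions for the representation of preorders by continuous utilities. arXiv:1108.5123.

Mitra M, Sen D (2014) An alternative proof of Fishburn's axiomatization of lexicographic preferences. {\it Economics Letters} 124:168--170.

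Mitrofanov I (2022) Total orders on compact metric spaces and covering dimension. arXiv:2206.06099.

Petri H, Voorneveld M (2016) Characterizing lexicographic preferences. {\it Journal of Mathematical Economics} 63:54--61.

Rader T (1963) The existence of a utility function to represent preferences. {\it Review of Economic Studies} 30:229--232.

Shafer WJ (1974) The nontransitive consumer. {\it Econometrica} 42:913--919.

}

\end{document}
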